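\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RFI}{\mathcal{R}_{\mathrm{FI}}}

\title{\LARGE \bf
Regions of Attraction in Chain-Structured Threshold Linear Networks via a Piecewise Linear Lyapunov Function
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A memory stored as an attractor can be recalled from any state in its region of attraction. For chain-structured threshold-linear networks, He and Li showed that three parameter inequalities yield a forward-invariant polyhedron, and that a hyperplane splits this polyhedron between two neighboring attractors. Their proof combines an energy function, LaSalle's principle, an analysis of equilibria, and the stable manifold of a saddle. We give a short, self-contained proof under the same hypotheses that uses none of these. It rests on a maximum of four affine functions, whose decrease is checked in one line per function. The proof covers every initial state of the polyhedron off the hyperplane, and it also gives an exponential rate of convergence.
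\end{abstract}

\section{Introduction}\label{sec:intro}
In attractor models of associative memory, a corrupted pattern sets the state of a network, and the dynamics carry that state to a stored equilibrium \cite{hopfield}. How much corruption is tolerated depends on the region of attraction (ROA) of the equilibrium. Threshold-linear networks (TLNs) are a convenient setting for this question. Much is known about their equilibria \cite{morrison,curto}, and convergence has been studied for symmetric networks \cite{hahnloser} and for networks built on acyclic graphs \cite{lienkaemper}. A retrieval guarantee, however, must also say \emph{which} equilibrium is reached.

He and Li \cite{heli} answered this question on explicit polyhedra for chain-structured TLNs. Their main result \cite[Thm.~3]{heli} says that, under the inequalities \eqref{eq:feas} below, the two sides of an invariant hyperplane in each polyhedron belong to the ROAs of two neighboring attractors. To prove it, they compute a saddle point and its spectrum, verify that the polyhedron contains the saddle and both attractors, and pass to a compact set using \cite{morrison}. They then apply LaSalle's principle to a quadratic energy and discard the stable manifold of the saddle. We know of no other proof. One could quote the convergence theory of \cite{hahnloser} in place of the energy computation, but one would still have to list the equilibria and exclude the saddle as a limit.

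We prove convergence to the correct attractor directly. After recalling the model (section \ref{sec:TLN}), we reduce the dynamics on the polyhedron to three equations (section \ref{sec:FI}). We then exhibit a piecewise linear Lyapunov function that works on an entire open side of the hyperplane (section \ref{sec:main}). No compactness argument is needed, and the saddle does not enter the proof. The noise certificate of \cite[Thm.~4]{heli} follows, with a necessary correction in one boundary case (section \ref{sec:LP}). We use only elementary facts about differential equations, and no result of \cite{heli}. The semidefinite certificate in \cite[Thm.~1]{heli} is a separate result that we do not treat.

The polyhedron and the hyperplane are due to He and Li, and the tools we combine have precedents. Rewriting a rate model in terms of its inputs is standard \cite{miller}, as are polyhedral Lyapunov functions and the link between invariance and Euler steps \cite{blanchini}. Of our four estimates, (a) and (b) are the usual $\ell_\infty$ estimates for neural networks \cite{davydov}. Estimate (c) compares two neurons in the spirit of domination \cite{curto}, which Lienkaemper used to build local Lyapunov functions \cite[Sec.~10.2]{lienkaemper}. Estimate (d) is the growth law found in \cite[Lem.~4]{heli}. Our contribution is the choice of the maximum \eqref{eq:V}, in which each term can be largest only where its own estimate is valid.

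\textbf{Notation:} We write $e_1,\dots,e_n$ for the standard basis of $\mathbb{R}^n$ and $\mathbf{1}_n$ for its sum. The map $[y]_+:=\max\{y,0\}$ acts entrywise. Constants in $O(\cdot)$ may depend on the network and on the initial state.

\section{Threshold Linear Networks}\label{sec:TLN}
This section fixes the model and identifies the attractors that store memories. A TLN is the system
\begin{equation}\label{eq:tln}
\dot x=-x+[y]_+,\qquad y=y(x):=Wx+\theta,
\end{equation}
on $\mathbb{R}^n$. Its right-hand side is globally Lipschitz, so solutions are unique and exist for all time.

\begin{definition}
For $\sigma\subseteq\{1,\dots,n\}$, the \textit{cell} $C_\sigma$ consists of the states with $y_k\ge0$ for $k\in\sigma$ and $y_k\le0$ for $k\notin\sigma$. An \textit{attractor} is a locally asymptotically stable equilibrium. Its \textit{ROA} is the set of initial states whose trajectories converge to it.
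\end{definition}

\begin{definition}[\cite{heli}]
Let $\epsilon\in(0,1)$, $\delta>0$, and $c>0$, and put $a:=1-\epsilon$ and $b:=1+\delta$. The \textit{chain-structured TLN (CSTLN)} has $\theta=c\mathbf{1}_n$ and
\begin{equation}
W_{k\ell}=\begin{cases}
0,&k=\ell,\\
-a,&|k-\ell|=1,\\
-b,&|k-\ell|>1.
\end{cases}
\end{equation}
\end{definition}

Note that $0<a<1<b$. Throughout, we set
\begin{equation}\label{eq:p}
p:=\frac{c}{1+a},\qquad x^{*,j}:=p\,(e_j+e_{j+1}).
\end{equation}
The following is \cite[Lem.~1]{heli}. We need it only to recognize the limits found below as the attractors named there.

\begin{lemma}\label{lem:attractor}
For $j=1,\dots,n-1$, the only equilibrium of the CSTLN in $C_{\{j,j+1\}}$ is $x^{*,j}$, and it is an attractor.
\end{lemma}

\begin{proof}
An equilibrium in this cell vanishes outside $\{j,j+1\}$ and solves $x_j=c-ax_{j+1}$, $x_{j+1}=c-ax_j$, so it equals $x^{*,j}$. Conversely, at $x^{*,j}$ we have $y_j=y_{j+1}=p>0$, and $y_k\le c-(a+b)p=-\delta p<0$ for all other $k$. Thus $x^{*,j}$ is an equilibrium interior to the cell. The Jacobian there is block triangular, with eigenvalues in $\{-1\pm a,-1\}$.
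\end{proof}

\section{Region of attraction analysis}\label{sec:ROA}
Fix a CSTLN with $n\ge3$ and an index $2\le i\le n-1$, and let $T:=\{i-1,i,i+1\}$. Name the three corresponding inputs
\[
u:=y_{i-1},\qquad v:=y_i,\qquad z:=y_{i+1}.
\]
As in \cite{heli}, let $\alpha,\beta\ge0$ satisfy
\begin{equation}\label{eq:feas}
c-2a\beta\ge\alpha,\qquad c-a\alpha\le\beta,\qquad c-b\alpha\le0.
\end{equation}
The last inequality forces $\alpha>0$. The polyhedron of interest is $\RFI^{(i)}:=\{x: y(x)\in Q\}$, where
\[
Q:=\{y:\ v\ge\alpha,\ u\le\beta,\ z\le\beta,\ y_k\le0\ \ \forall k\notin T\}.
\]
We show in turn that it is invariant, that a hyperplane divides it between two ROAs, and that this gives a noise bound.

\subsection{Forward invariance via convexity}\label{sec:FI}
Differentiating $y=Wx+\theta$ along \eqref{eq:tln} gives
\begin{equation}\label{eq:y}
\dot y=-y+F(y),\qquad F(y):=\theta+W[y]_+.
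\end{equation}
In these coordinates, \cite[Thm.~2]{heli} has a brief proof.

\begin{theorem}[Invariant polyhedron]\label{thm:FI}
If \eqref{eq:feas} holds, then $\RFI^{(i)}$ is forward invariant.
\end{theorem}

\begin{proof}
No entry of $W$ is positive. Hence, on $Q$,
\[
F_i\ge c-2a\beta,\quad F_{i\pm1}\le c-a\alpha,\quad F_k\le c-b\alpha
\]
for $k\notin T$, and \eqref{eq:feas} gives $F(Q)\subseteq Q$. Since $Q$ is convex, it is preserved by every Euler step $y\mapsto(1-h)y+hF(y)$ with $0<h\le1$. Euler's method converges for the globally Lipschitz system \eqref{eq:y}, and $Q$ is closed, so the flow preserves $Q$ as well.
\end{proof}

Every trajectory starting in $\RFI^{(i)}$ therefore has $v>0$ and $[y_k]_+=0$ for $k\notin T$ at all times $t\ge0$. By \eqref{eq:y}, it satisfies
\begin{subequations}\label{eq:three}
\begin{align}
\dot u&=c-u-av-b[z]_+,\label{eq:u}\\
\dot v&=c-v-a[u]_+-a[z]_+,\label{eq:v}\\
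\dot z&=c-z-av-b[u]_+.\label{eq:z}
\end{align}
\end{subequations}

\subsection{ROA certification via a piecewise linear function}\label{sec:main}
System \eqref{eq:three} is unchanged when $u$ and $z$ are exchanged. This suggests separating the ROAs by the sign of
\begin{equation}\label{eq:phi}
\phi_i(x):=\frac{u-z}{b}=w^\top x,\quad w:=\frac{W(e_{i-1}-e_{i+1})}{b}.
\end{equation}
The entries of $w$ on $T$ are $(1,0,-1)$. He and Li define their hyperplane through a left eigenvector instead. The next lemma serves only to show that the definitions agree.

\begin{lemma}\label{lem:w}
The vector $w$ spans the left eigenspace, for the eigenvalue $\delta$, of the Jacobian of \eqref{eq:tln} in $C_T$.
\end{lemma}

\begin{proof}
The Jacobian is $-I+DW$, where $D$ is the coordinate projection onto $T$. So $q$ lies in the eigenspace exactly when $bq=WDq$, which holds for $q=w$. For any solution, put $s:=q_{i-1}+q_{i+1}$. Rows $i-1$ and $i$ read $bs+aq_i=0$ and $as+bq_i=0$, so $s=q_i=0$. Thus $Dq=q_{i-1}(e_{i-1}-e_{i+1})$ and $q=q_{i-1}w$.
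\end{proof}

We now prove \cite[Thm.~3]{heli}, with a rate of convergence added.

\begin{theorem}[Separation of ROAs]\label{thm:main}
Consider a CSTLN with $n\ge3$ and $2\le i\le n-1$, and let $\alpha,\beta\ge0$ satisfy \eqref{eq:feas}. For every trajectory with $x(0)\in\RFI^{(i)}$:
\begin{enumerate}
\item If $\phi_i(x(0))>0$, then $x(t)=x^{*,i-1}+O(e^{-\epsilon t})$.
\item If $\phi_i(x(0))<0$, then $x(t)=x^{*,i}+O(e^{-\epsilon t})$.
\item If $\phi_i(x(0))=0$, then $x(t)$ stays in $\RFI^{(i)}\cap\{\phi_i=0\}$ and converges to neither attractor.
\end{enumerate}
Hence, within $\RFI^{(i)}$, the two ROAs are exactly the two open sides of the hyperplane $\{\phi_i=0\}$.
\end{theorem}

\begin{proof}
Subtracting \eqref{eq:z} from \eqref{eq:u} gives
\begin{equation}\label{eq:gap}
\tfrac{d}{dt}(u-z)=-(u-z)+b\big([u]_+-[z]_+\big).
\end{equation}
The right-hand side is at most $(1+b)|u-z|$ in absolute value. By Gr\"onwall's inequality, $u-z$ is either identically zero or never zero. This proves 3), because $\phi_i(x^{*,i-1})=p$ and $\phi_i(x^{*,i})=-p$. Exchanging $u$ and $z$ turns the proof of 1) into a proof of 2), so we assume from now on that $u>z$ for all $t\ge0$.

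Define $V:=\max\{\ell_1,\ell_2,\ell_3,\ell_4\}$, where
\begin{equation}\label{eq:V}
\begin{aligned}
\ell_1&:=p-u,&\qquad \ell_2&:=v-p,\\
\ell_3&:=u-v,& \ell_4&:=p-u+z.
\end{aligned}
\end{equation}
Since $\ell_1+\ell_2+\ell_3=0$, we have $V\ge0$ and $|\ell_1|,|\ell_2|\le2V$. Also $z=\ell_2+\ell_3+\ell_4\le3V$. Therefore
\begin{equation}\label{eq:control}
\big\|[y]_+-x^{*,i-1}\big\|_\infty\le3V.
\end{equation}
We differentiate whichever term attains the maximum, using \eqref{eq:three}, $c=(1+a)p$, and $1-a=\epsilon$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item If $V=\ell_1$, then $z=\ell_4-\ell_1\le0$, so
\[
\dot\ell_1=-c+u+av=-\ell_1+a\ell_2\le-\epsilon V.
\]
\item If $V=\ell_2$, then $[u]_++[z]_+\ge u$ gives
\[
\dot\ell_2\le c-v-au=-\ell_2+a\ell_1\le-\epsilon V.
\]
\item If $V=\ell_3$, then $u=v+V>0$, so
\[
\dot\ell_3=-\epsilon\ell_3-(b-a)[z]_+\le-\epsilon V.
\]
\item If $V=\ell_4$, then $u>z=\ell_4-\ell_1\ge0$, so by \eqref{eq:gap}
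\[
\dot\ell_4=-\delta(u-z)=-\delta(p-V)<0.
\]
\end{enumerate}
As a maximum of four $C^1$ functions of time, $V$ is locally Lipschitz. Wherever $\dot V$ exists, it equals $\dot\ell_j$ for each maximizing $j$, since $V-\ell_j$ has a minimum there. So (a)--(d) bound $\dot V$ at almost every time, and $V$ is nonincreasing.

If (d) never occurs, then $\dot V\le-\epsilon V$ almost everywhere. If it occurs at a time $t_0$, then $\rho:=\delta(p-V(t_0))>0$, and monotonicity gives $\dot V\le-\min\{\epsilon V,\rho\}$ for almost every $t\ge t_0$. In that case $V$ falls at rate at least $\rho$ until $\epsilon V\le\rho$, and $\dot V\le-\epsilon V$ afterwards. Either way, $V(t)=O(e^{-\epsilon t})$.

Finally, \eqref{eq:tln} and \eqref{eq:control} show that $\xi:=x-x^{*,i-1}$ satisfies $\dot\xi=-\xi+O(e^{-\epsilon t})$. Since $\epsilon<1$, integration gives $\xi(t)=O(e^{-\epsilon t})$.
\end{proof}

\textbf{Remark:} The limit on the hyperplane is not part of the theorem, but it too can be read from \eqref{eq:three}. Suppose $z=u$. From $\dot v\le c-v$ we get $c-av\ge\epsilon c/2$ for large $t$, and then $\dot u\ge\epsilon c/2$ whenever $u\le0$. So $u>0$ from some time on. Thereafter $(u,v)$ follows a planar affine system with trace $-2-b<0$ and determinant $\Delta:=1+b-2a^2>0$, and thus converges. By \eqref{eq:tln}, $x$ tends to the point with entries $\frac{c}{\Delta}(\epsilon,\delta+2\epsilon,\epsilon)$ on $T$ and zeros elsewhere. This is the saddle of \cite[Lem.~2]{heli}.

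\subsection{Robustness certification via LP}\label{sec:LP}
In the memory system of \cite{heli}, an encoder $W_E\in\mathbb{R}^{d\times n}$ sends a pattern $P\in\mathbb{R}^d$ with noise $\eta$ to the state $x_{\mathrm{tar}}=W_E^\top(P+\eta)$. The attractor $x^{*,j}$ has a left and a right polyhedron,
\begin{align*}
\mathcal{P}^{\mathrm L}&:=\RFI^{(j)}\cap\{\phi_j\le0\}&&\text{if } j\ge2,\\
\mathcal{P}^{\mathrm R}&:=\RFI^{(j+1)}\cap\{\phi_{j+1}\ge0\}&&\text{if } j\le n-2,
\end{align*}
each built from a pair $\alpha,\beta\ge0$ satisfying \eqref{eq:feas}. The step from Theorem~\ref{thm:main} to a noise bound is the same as in \cite{heli}.

\begin{corollary}[Noise bound]\label{cor:LP}
Write either polyhedron as $\mathcal P=\{x:g_k^\top x\le h_k,\ k=0,\dots,M\}$, where $k=0$ is the constraint on $\phi$. Suppose that $r>0$ satisfies
\begin{equation}\label{eq:LP}
g_k^\top W_E^\top P+r\,\|W_Eg_k\|_2\le h_k,\qquad k=0,\dots,M.
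\end{equation}
Then $x_{\mathrm{tar}}\in\mathcal P$ whenever $\|\eta\|_2\le r$. If \eqref{eq:LP} is strict for $k=0$, all these states lie in the ROA of $x^{*,j}$.
\end{corollary}

\begin{proof}
By Cauchy--Schwarz, $g_k^\top x_{\mathrm{tar}}$ is at most the left-hand side of \eqref{eq:LP}. Strictness for $k=0$ keeps $x_{\mathrm{tar}}$ off the hyperplane, so Theorem~\ref{thm:main} applies.
\end{proof}

Maximizing $r$ subject to \eqref{eq:LP} is the linear program (LP) of \cite[Thm.~4]{heli}. That statement omits the strictness condition, which cannot be dropped. Indeed, if equality holds for $k=0$, some noise of norm $r$ puts $x_{\mathrm{tar}}$ on the hyperplane, and retrieval fails by Theorem~\ref{thm:main}. When $W_Eg_0\ne0$, as the formula in \cite{heli} presupposes, every smaller radius meets the condition, so only the endpoint is affected.

\section{Conclusion}
We reproved the ROA theorem of He and Li under its original hypotheses. On the invariant polyhedron, the inputs to the two outer neurons never change order, and this order selects the attractor. A maximum of four affine functions then certifies exponential convergence from every state off the separating hyperplane. Like the original theorem, the result does not describe the ROAs outside these polyhedra.

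\end{document}
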